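\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Guarded Wirtinger Flow: An optimal rate of convergence to stationary points in phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For arbitrary phaseless measurements, Xu et al.\ showed that $T$ Wirtinger Flow steps on the amplitude loss reduce the squared gradient norm to $O(1/T)$. This paper introduces Guarded Wirtinger Flow (GWF), a momentum method that achieves $O(T^{-6/5})$ for the same nonsmooth loss and the same data. The bound has no logarithmic factor and no dependence on dimension. Besides the operator norm and the initial loss gap, it involves one parameter, which is read off the measurements. We prove a matching lower bound, in all parameters, for deterministic methods that use the same information. We also show that the original Accelerated Wirtinger Flow iteration can fail to approach stationarity.
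\end{abstract}

\section{Introduction}

Lensless imaging methods such as ptychography record the intensity of a diffracted wave and leave its phase to be computed. The images are large, and every iteration of a reconstruction algorithm processes all the diffraction patterns. The number of iterations therefore largely determines the cost of reconstruction.

For random measurements there is a detailed theory of Wirtinger Flow (WF) and its variants \cite{CLS,Sol}, including local acceleration by momentum \cite{MM}. Physical instruments rarely follow these models. Xu et al.\ \cite{Xu} treated an arbitrary measurement matrix and proved a $1/T$ rate for the squared gradient norm of WF on the amplitude loss. Their Accelerated Wirtinger Flow (AWF) was much faster in simulations, but they left its convergence open. Later work related WF to Error Reduction \cite{Mel1} and covered stochastic gradients \cite{Mel2} and unknown probes \cite{Mel3}. Nenov et al.\ \cite{Nenov} proved convergence of inertial Griffin--Lim methods, including the Fast Griffin--Lim algorithm with momentum below $1/2$. To our knowledge, $1/T$ has remained the best dimension-free worst-case rate for arbitrary measurements.

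Faster rates are known for smooth nonconvex functions. If the gradient and third derivative are Lipschitz, Carmon et al.\ \cite{Guilty} reach gradient norm $\epsilon$ in $O(\epsilon^{-5/3}\log(1/\epsilon))$ evaluations; see also \cite{LiLin,XJC}. Improving on \cite{LowerII}, Zhou \cite{Zhou} showed that the exponent $5/3$ is optimal for that class. This was extended to randomized methods in \cite{Zhang}, which leaves the logarithmic gap open. These results do not decide the question for the amplitude loss. Its gradient is discontinuous and its curvature is unbounded below, so the upper bounds do not apply. The hard functions in the lower bounds are not amplitude losses.

In this paper we determine the worst-case rate for the amplitude loss. Let $L$ bound the squared operator norm and $\Delta$ the initial loss gap. Let $\gamma$ bound from below the nonzero products of a measured amplitude and the norm of its measurement vector. We improve the bound $L\Delta/T$ of \cite{Xu} to order
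\begin{equation}\label{rate}
\frac{L\Delta}{T\,\Gamma},\qquad
\Gamma:=\min\Big\{T,\ \max\Big\{1,\Big(\frac{\gamma^2T}{L\Delta}\Big)^{1/5}\Big\}\Big\},
\end{equation}
and show that this order is optimal (Theorems~\ref{upper} and~\ref{lower}). For large $T$ it equals $\gamma^{-2/5}(L\Delta/T)^{6/5}$.

Our algorithm follows the ``convex until proven guilty'' strategy of \cite{Guilty}: it runs momentum steps on a regularized loss and exploits any observed failure of convexity. Two properties of the amplitude loss replace smoothness. Near a nonsmooth point, a step along one measurement vector gives a fixed decrease. Elsewhere, negative curvature persists along lines in a multiplicative sense, however large it is. We avoid a logarithm by using decreasing momentum of the kind developed for convex gradient minimization in OGM-G \cite{KF} and FISTA-G \cite{LPR}. Checking the inequalities behind such a guarantee at run time also appears in \cite{YY}. Our lower bound uses the cubic--quartic potential of \cite{LowerII} and the idea from \cite{Zhou} of separating nonlinear variables by long quadratic chains. The additional task is to realize these features with phaseless measurements.

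\section{Phase retrieval}

\subsection{Generic phase retrieval}
We are given a matrix $A\in\C^{M\times N}$ with rows $a_m^H$ and amplitudes $b\in[0,\infty)^M$, typically noisy values of $|Af_*|$ for an unknown object $f_*$. Nothing is assumed about the noise. Put $S=\{m: b_m\|a_m\|>0\}$ and fix $L,\gamma>0$ with
\begin{equation}\label{params}
\|A\|^2\le L,\qquad b_m\|a_m\|\ge\gamma\quad(m\in S).
\end{equation}
Every data set has such constants, so \eqref{params} does not restrict the problem.

\subsection{Ptychographic phase retrieval}
In ptychography, $A$ multiplies the object by shifted copies $\mathbf p_k$ of a probe $\mathbf p$ and applies a unitary $\ell$-point Fourier transform to each illuminated window. As observed in \cite{Xu}, $\|A\|^2$ is the largest entry of $\sum_k|\mathbf p_k|^2$. Every row has norm $\|\mathbf p\|/\sqrt\ell$. If the intensities are photon counts, each $b_m$ is zero or at least one. We may then take $\gamma=\|\mathbf p\|/\sqrt\ell$, whatever the specimen and the number of scan positions.

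\section{Reconstruction algorithm: Guarded Wirtinger Flow}

\subsection{The optimization problem}
We use the loss and generalized gradient of \cite{Xu},
\[
\cL(f)=\big\|b-|Af|\big\|^2,\qquad
\nabla\cL(f)=A^H\big(Af-b\odot\sgn(Af)\big),
\]
where $\sgn z=z/|z|$ and $\sgn 0=0$. The initial point is $f_0$, and $\Delta>0$ is any bound on $\cL(f_0)-\min\cL$. Since $\nabla\cL(0)=0$, a small gradient alone means little. We seek a point with small gradient and $\cL(f)\le\cL(f_0)$.

The loss is smooth except on the hyperplanes $a_m^Hf=0$, $m\in S$, which we call \emph{kinks}. The distance to the nearest kink is
\[
\rho(f)=\min_{m\in S}\frac{|a_m^Hf|}{\|a_m\|}.
\]
An \emph{evaluation} at $f$ returns $Af$ (hence $\cL(f)$), $\nabla\cL(f)$, and the first row $a_m$ attaining this minimum. If $S$ is empty, $\rho=\infty$ and no row is returned. Once the row norms are known, an evaluation costs one product with $A$, one with $A^H$, a scan of $M$ numbers, and the retrieval of one row.

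\subsection{A review of Wirtinger Flow and its accelerated version}
WF is the iteration $f_{\tau+1}=f_\tau-\nabla\cL(f_\tau)/\|A\|^2$. Theorem A.1 of \cite{Xu} states that $\nabla\cL(f_\tau)\to0$ and
\[
\min_{\tau\le T}\|\nabla\cL(f_\tau)\|^2\le \frac{\|A\|^2\Delta}{T+1}.
\]
For WF this is sharp up to a constant, for every $\gamma$. Indeed, take $A=\operatorname{diag}(1,\sqrt\lambda)$, $b=(\gamma,0)$, $f_0=(\gamma,\sqrt{\Delta/\lambda})$ and $\lambda=1/(2T+2)$. Then $\|\nabla\cL(f_\tau)\|^2=\lambda\Delta(1-\lambda)^{2\tau}\ge\lambda\Delta/e$ for $\tau\le T$.

AWF, started with $f_{-1}=f_0$, is the iteration
\begin{equation}\label{awf}
y_\tau=f_\tau+\frac{\tau+1}{\tau+3}(f_\tau-f_{\tau-1}),\qquad
f_{\tau+1}=y_\tau-\frac{\nabla\cL(y_\tau)}{\|A\|^2}.
\end{equation}
Proposition~\ref{cycle} shows that its gradients need not tend to zero. A general guarantee therefore requires a change to the algorithm.

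\subsection{From Accelerated to Guarded Wirtinger Flow}\label{alg}
Replacing $(A,f,\gamma)$ by $(A/\sqrt L,\sqrt Lf,\gamma/\sqrt L)$, we may assume $L=1$. Write $F=\cL/2$ and $\ip uv=\operatorname{Re}u^Hv$. The vector $\nabla F:=\nabla\cL$ is the ordinary gradient of $F$ for this inner product wherever $\rho>0$. Define
\[
s_1=2,\qquad s_{j+1}=\sqrt{s_j^2+s_j+1},\qquad \delta_K=\frac{\gamma^2}{10^4K^4}.
\]
GWF first evaluates $f_0$ and then runs in epochs, starting with $x_0=f_0$ and $K=1$. An epoch of length $K$ from the \emph{restart point} $x_0$ uses
\[
G(x)=F(x)+\frac\mu2\|x-x_0\|^2,\qquad \mu=K^{-2},
\]
and consists of four steps.
\begin{enumerate}
\item \emph{Kink step.} If $\rho(x_0)\le\gamma/4$, evaluate the two points $x_0\pm\gamma a_m/\|a_m\|$, where $a_m$ is the row returned at $x_0$.

\item \emph{Momentum steps.} Put $x_{-1}=x_0$, $\beta_0=\beta_K=0$, and $\beta_k=s_{K-k}/(s_{K-k+1}+1)$ for $0<k<K$. For $k=0,\dots,K$ compute
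\[
y_k=x_k+\beta_k(x_k-x_{k-1}),\qquad x_{k+1}=y_k-\tfrac12\nabla G(y_k),
\]
evaluating each new point.

\item \emph{Convexity tests.} Test the inequality
\begin{equation}\label{test}
G(x)\ge G(y_k)+\ip{\nabla G(y_k)}{x-y_k},
\end{equation}
first with $x=x_k$ for $k=1,\dots,K-1$, and then with $x=x_{K+1}$ for $k=0,\dots,K-1$. At the first failure, if there is one, stop testing and evaluate
\begin{equation}\label{probes}
x\pm rw,\qquad y_k\pm rw,\qquad\text{where } w=\frac{x-y_k}{\|x-y_k\|},\quad r=\frac{\gamma}{6K},
\end{equation}
as well as the reflected point $2x_k-y_k$.

\item \emph{Restart.} Let $x^+$ have the least loss among $x_0$ and the points evaluated in this epoch, and put $d=F(x_0)-F(x^+)$. The next epoch starts at $x^+$. Its length is $2K$ if $d<\delta_K$, and $K$ otherwise.
\end{enumerate}
When stopped, GWF returns a point of least gradient norm among the evaluated points with loss at most $\cL(f_0)$.

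An epoch uses at most $2K+7\le9K$ evaluations and needs at most one row of $A$. The tests can be done by storing the momentum steps or by running them twice. There is no line search, and the method does not need $\Delta$, $T$ or a target accuracy. The Appendix states and proves its guarantee.

\section{Discussion and conclusions}
In terms of accuracy, Theorems~\ref{upper} and~\ref{lower} say the following. For $\epsilon$ below a small constant times $\sqrt{L\Delta}$, the number of evaluations needed to reach $\|\nabla\cL\|\le\epsilon$ is of order
\[
\frac{\sqrt{L\Delta}}{\epsilon}+\frac{L\Delta}{\epsilon^2}\min\Big\{1,\Big(\frac\epsilon\gamma\Big)^{1/3}\Big\}.
\]
Thus the rate of \cite{Xu} is optimal when $\epsilon\ge\gamma$ and is improved at higher accuracy. The dependence on $\gamma$ cannot be removed.

These results concern stationarity, uniformly over all data, and do not assert recovery of the object. A particular instance may converge much faster. The numerical constants are far from optimized, and we make no claim about practical running times. The lower bound covers deterministic methods that access $A$ through evaluations. It leaves open whether randomization, other access to $A$, or the structure of ptychography permits a better rate.

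\appendix
\section*{APPENDIX}
\section{Theory for convergence to stationary points}

Throughout, $\Gamma$ is the factor defined in \eqref{rate}.

\begin{theorem}\label{upper}
Let $A\in\C^{M\times N}$, $b\in[0,\infty)^M$ and $f_0\in\C^N$ be arbitrary. Let $L,\gamma$ satisfy \eqref{params} and let $\cL(f_0)-\min\cL\le\Delta$. For every $T\ge1$, the point $\hat f$ returned by GWF after $T$ evaluations satisfies
\[
\cL(\hat f)\le\cL(f_0),\qquad \|\nabla\cL(\hat f)\|^2\le10^7\,\frac{L\Delta}{T\,\Gamma}.
\]
Along the restart points the loss is nonincreasing and the gradient tends to zero. All but at most $2L\Delta/\gamma^2$ epochs start at distance greater than $\gamma/(4L)$ from every kink. In particular, at every accumulation point of the restart points, $\cL$ is smooth and its gradient vanishes.
\end{theorem}

\begin{theorem}\label{lower}
Let $L,\Delta,\gamma>0$ and $T\ge1$. Consider any deterministic algorithm that is given these numbers, $b$ and $f_0$, makes $T$ evaluations at arbitrary points, and returns a point $\hat f$. There is an instance with $M,N=O(T)$, satisfying \eqref{params} and $\cL(f_0)-\min\cL\le\Delta$, on which
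\[
\cL(\hat f)>\cL(f_0)\qquad\text{or}\qquad\|\nabla\cL(\hat f)\|^2\ge10^{-13}\,\frac{L\Delta}{T\,\Gamma}.
\]
\end{theorem}

\begin{proposition}\label{cycle}
There are $A\in\mathbb R^{7\times3}$, $b$ and $f_0$ for which the AWF iteration \eqref{awf} satisfies $\inf_\tau\|\nabla\cL(f_\tau)\|>0$ and $\inf_\tau\|\nabla\cL(y_\tau)\|>0$.
\end{proposition}

\section{Proofs}

\subsection{Proof of Theorem~\ref{upper}}
We use the normalization $L=1$ of Section~\ref{alg}. We have
\[
F(f)=\tfrac12\|Af\|^2-\sum_mb_m|a_m^Hf|+\tfrac12\|b\|^2.
\]
The sum is convex and has subgradient $A^H(b\odot\sgn(Af))$. Hence, at all points including kinks,
\begin{equation}\label{desc}
F(x+u)\le F(x)+\ip{\nabla F(x)}u+\tfrac12\|u\|^2 .
\end{equation}
The function $\rho$ is $1$-Lipschitz. The first two lemmas show that the extra evaluations in an epoch make progress.

\begin{lemma}\label{kink}
If $\rho(x_0)\le\gamma/4$, one of the two points in Step 1 has $F\le F(x_0)-\gamma^2/4$.
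\end{lemma}
\begin{proof}
Put $u=\gamma a_m/\|a_m\|$. Each term $b_j|a_j^Hf|$ has a nonnegative second difference at $x_0$ with increment $u$. For $j=m$ this difference is at least
\[
2b_m\big(|a_m^Hu|-|a_m^Hx_0|\big)=2b_m\|a_m\|\big(\gamma-\rho(x_0)\big)\ge\tfrac32\gamma^2.
\]
Thus $F(x_0+u)+F(x_0-u)-2F(x_0)\le\gamma^2-\frac32\gamma^2$.
\end{proof}

\begin{lemma}\label{curv}
Suppose \eqref{test} fails, $\|x-y_k\|\le\gamma/(25K)$, and $\rho\ge\gamma/5$ on the segment $[x,y_k]$. Then one of the four points in \eqref{probes} has
\[
F\le\max\{F(x),F(y_k)\}-\frac{\gamma^2}{144K^4}.
\]
\end{lemma}
\begin{proof}
Since $r<\gamma/5$, $F$ is smooth on the segment extended by $r$ at both ends. The restriction of $G$ to $[x,y_k]$ is not convex. So there is $z\in[x,y_k]$ such that $\varphi(t)=F(z+tw)$ has $\varphi''(0)<-\mu$. For $m\in S$ put $\theta_m=a_m^Hw/a_m^Hz$, so that $|\theta_m|\le5/\gamma$. Differentiation gives $\varphi''(t)=q-h(t)$, where
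\[
q=\|Aw\|^2\le1,\qquad
h(t)=\sum_{m\in S}\frac{b_m|a_m^Hz|\,(\operatorname{Im}\theta_m)^2}{|1+t\theta_m|^3}.
\]
In particular $h(0)>q+\mu$. The inequality $(1+s)^{-3/2}\ge1-\frac32s$ for $s>-1$ yields
\[
|1+t\theta|^{-3}\ge1-3t\operatorname{Re}\theta-\tfrac32t^2|\theta|^2 .
\]
The numerators in $h$ are nonnegative. Therefore, for some real $\sigma$,
\[
h(t)\ge h(0)\Big(1-\frac{75t^2}{2\gamma^2}\Big)+\sigma t .
\]
Choose the endpoint $z+t_1w$ of $[x,y_k]$ so that $\sigma t_1\ge0$. Then
\begin{align*}
\varphi(t_1+r)+\varphi(t_1-r)-2\varphi(t_1)
&=\int_0^r(r-s)\big(2q-h(t_1+s)-h(t_1-s)\big)\,ds\\
&\le r^2\big(q-(1-\eta)h(0)\big),
\end{align*}
where
\[
\eta=\frac{75}{\gamma^2}\Big(\frac{t_1^2}2+\frac{r^2}{12}\Big)\le\frac{75}{K^2}\Big(\frac1{1250}+\frac1{432}\Big)<\frac\mu4 .
\]
Since $q+\mu\le2$, the second difference is at most $r^2(-\mu+2\eta)\le-\mu r^2/2$. One of the values $\varphi(t_1\pm r)$ is thus at most $\varphi(t_1)-\mu r^2/4$, and $\mu r^2/4=\gamma^2/(144K^4)$.
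\end{proof}

Next we analyze the momentum steps. By \eqref{desc} and $\mu\le1$, we have $G(x_{k+1})\le G(y_k)-\frac14\|\nabla G(y_k)\|^2$. Whenever \eqref{test} holds for a pair $(x,y_k)$, it follows that
\begin{equation}\label{three}
G(x_{k+1})\le G(x)+\|y_k-x\|^2-\|x_{k+1}-x\|^2 .
\end{equation}
Write $v_k=x_k-x_{k-1}$. For $x=x_k$ this reads
\begin{equation}\label{energy}
G(x_{k+1})+\|v_{k+1}\|^2\le G(x_k)+\beta_k^2\|v_k\|^2 .
\end{equation}
For $k=0$ and $k=K$, inequality \eqref{energy} needs no test, because $y_k=x_k$. The next lemma is a variant of the FISTA-G estimate \cite{LPR}. We prove it because we need to know exactly which convexity inequalities it uses.

\begin{lemma}\label{mom}
If all tests pass, then $\|\nabla G(x_K)\|^2\le240K^{-2}\big(G(x_0)-G(x_{K+1})\big)$.
\end{lemma}
\begin{proof}
Put $e_k=x_k-x_{K+1}$ and $D_k=G(x_k)-G(x_{K+1})$. Define positive weights by $B_K=3$ and
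\[
B_{k+1}=B_k+c_k,\qquad c_k=B_k/s_{K-k}\qquad(0\le k<K).
\]
Thus $B_{K-1}=2$ and $c_{K-1}=1$. For $0<k<K$ write $s=s_{K-k}$ and $s'=s_{K-k+1}$. Then $B_k=(s'+1)c_{k-1}=sc_k$ and $s(s+1)=s'^2-1$, which give
\begin{equation}\label{weights}
c_k\beta_k=c_{k-1},\qquad B_{k+1}\beta_k^2=(s'-1)c_{k-1}=B_{k-1}-c_{k-1}.
\end{equation}
For $0\le k<K$, add $B_k$ times \eqref{energy} to $c_k$ times \eqref{three} with $x=x_{K+1}$. Using $e_k=e_{k+1}-v_{k+1}$ we obtain
\begin{align*}
B_{k+1}D_{k+1}-B_kD_k
&\le B_k\big(\beta_k^2\|v_k\|^2-\|v_{k+1}\|^2\big)+c_k\big(\|e_k+\beta_kv_k\|^2-\|e_{k+1}\|^2\big)\\
&=B_{k+1}\beta_k^2\|v_k\|^2+2c_k\beta_k\ip{e_k}{v_k}\\
&\qquad-(B_k-c_k)\|v_{k+1}\|^2-2c_k\ip{e_{k+1}}{v_{k+1}} .
\end{align*}
By \eqref{weights} and $v_0=0$, these terms telescope:
\[
3D_K+\|v_K\|^2+2\ip{e_K}{v_K}\le B_0D_0 .
\]
The last step has no momentum, so $e_K=\frac12\nabla G(x_K)$, and $D_K\ge\|e_K\|^2$ by \eqref{energy}. The left side is therefore at least $2\|e_K\|^2$, whence $\|\nabla G(x_K)\|^2\le2B_0D_0$.

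Finally, $s_j\ge(j+3)/2$ and $1+1/s_j=(s_{j+1}/s_j)^2(1-s_{j+1}^{-2})$. Hence
\[
\frac3{B_0}=\prod_{j=1}^K\Big(1+\frac1{s_j}\Big)
\ge\frac{s_{K+1}^2}4\prod_{l\ge5}\Big(1-\frac4{l^2}\Big)
=\frac{s_{K+1}^2}{10}\ge\frac{K^2}{40},
\]
so $B_0\le120/K^2$.
\end{proof}

\begin{lemma}\label{epoch}
Every epoch has $d\ge\frac38\|\nabla F(x_0)\|^2$. If $d<\delta_K$, then $F(x_K)\le F(x_0)$ and $\|\nabla F(x_K)\|^2\le289\,d/K^2$.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{desc}, since $x_1=x_0-\frac12\nabla F(x_0)$.

Suppose $d<\delta:=\delta_K$. Lemma~\ref{kink} gives $\rho(x_0)>\gamma/4$. If the tests for $(x_i,y_i)$ pass for all $0<i<\min\{j,K\}$, then \eqref{energy} and $0\le\beta_i\le1$ give $G(x_j)+\|v_j\|^2\le G(x_0)$. Equivalently,
\begin{equation}\label{local}
\frac{\|x_j-x_0\|^2}{2K^2}+\|v_j\|^2\le F(x_0)-F(x_j)\le d .
\end{equation}

Assume that some test fails, and let $(x,y_k)$ be the first failing pair. By the order of the tests, \eqref{local} holds for both $x$ and $x_k$. These two points have $F\le F(x_0)$ and lie within $K\sqrt{2\delta}$ of $x_0$. Also $\|y_k-x_k\|\le\sqrt\delta$. Since $K\sqrt\delta=\gamma/(100K)$, we get
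\[
\|x-y_k\|\le\frac{(1+2\sqrt2)\gamma}{100K}\le\frac{\gamma}{25K},
\]
and the segment $[x,y_k]$ lies within $\gamma/40$ of $x_0$. Hence $\rho\ge\gamma/5$ on it. Adding \eqref{desc} for the increments $\pm(y_k-x_k)$, and recalling that $2x_k-y_k$ was evaluated, we find
\[
F(y_k)\le2F(x_k)+\|y_k-x_k\|^2-F(2x_k-y_k)\le F(x_0)+2\delta .
\]
Lemma~\ref{curv} now gives $d\ge\gamma^2/(144K^4)-2\delta>\delta$, a contradiction.

So all tests pass, and \eqref{local} holds for $j=K$. We also have $G(x_0)-G(x_{K+1})\le d$. By Lemma~\ref{mom},
\[
\|\nabla F(x_K)\|\le\|\nabla G(x_K)\|+\mu\|x_K-x_0\|
\le(\sqrt{240}+\sqrt2)\frac{\sqrt d}K\le\frac{17\sqrt d}K .\qedhere
\]
\end{proof}

We now count evaluations. The decreases $d$ of all epochs sum to at most $D:=\Delta/2$. Let $K$ be the length of the epoch that contains evaluation $T+1$. The completed epochs that doubled the length cost at most $9(K-1)$ evaluations in total. Any other completed epoch has length $K'\le K$ and decrease $d\ge\delta_{K'}\ge\delta_K$, so it costs at most $9Kd/\delta_K$. Including the initial evaluation and the unfinished epoch, we have $T\le18K+9KD/\delta_K$. Therefore
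\begin{equation}\label{count}
\min\{D,\delta_K\}\le\frac{27KD}T .
\end{equation}
This implies that $K\ge T/27$ or $K^5\ge\gamma^2T/(27\cdot10^4D)$. Since also $K\ge1$, in either case $K\ge\Gamma/27$.

If $K\ge2$, some completed epoch of length $K/2$ had $d<\delta_{K/2}=16\delta_K$ and $d\le D$. Lemma~\ref{epoch} and \eqref{count} give
\[
\|\nabla\cL(\hat f)\|^2\le\frac{289\cdot4\cdot16}{K^2}\cdot\frac{27KD}T\le10^7\frac{\Delta}{T\Gamma}.
\]
If $K=1$, then $\Gamma\le27$, and at least $T/9$ epochs have had their restart point evaluated. By Lemma~\ref{epoch}, the squared gradient norms at the restart points of all epochs sum to at most $8D/3$. Hence $\|\nabla\cL(\hat f)\|^2\le12\Delta/T\le324\Delta/(T\Gamma)$.

The same summability shows that the gradients at the restart points tend to zero. By Lemma~\ref{kink}, at most $4D/\gamma^2$ epochs have $\rho(x_0)\le\gamma/4$. Undoing the normalization completes the proof.\hfill$\square$

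\subsection{Proof of Theorem~\ref{lower}}

\paragraph{The instance.}
Fix integers $K\ge20$ and $n\ge3$, put $p=1/K$, and let $R$ be large. The symbols $O(\cdot)$ and $o(1)$ in the analysis of this instance refer to $R\to\infty$ with $K,n$ fixed. The complex variables are a reference coordinate $\omega$, chain coordinates $u_1,\dots,u_{nK}$, and auxiliary coordinates $w_1,\dots,w_{nK}$. Set
\[
\zeta=\omega/R^2,\qquad u_0=p\zeta,\qquad
\tilde u_j=\begin{cases}u_j/\sqrt K&\text{if }K\mid j,\\ u_j&\text{otherwise.}\end{cases}
\]
With $\mathrm i$ the imaginary unit, define
\[
c=p+\mathrm i,\qquad \kappa=|c|^{-3}\in[0.99,1],\qquad q=\frac p{2|c|},\qquad c'=-q+\mathrm iR,\qquad c''=\frac{4q}\kappa-p,
\]
and
\[
2U(\zeta,z)=\frac\kappa4\sum_{a\in\{c,\bar c\}}\Big(|z-a\zeta|-\frac2\kappa\Big)^2
+\sum_{a\in\{c',\overline{c'}\}}\big(|z-a\zeta|-|c'|\big)^2+\frac\kappa2|z-c''\zeta|^2 .
\]
The loss is
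\begin{equation}\label{hard}
\cL=(|\omega|-R^2)^2+\sum_{j=1}^{nK}\sum_\pm\Big(\Big|w_j\pm\frac\zeta2\Big|-\frac12\Big)^2
+\sum_{j=1}^{nK}|\tilde u_j-\tilde u_{j-1}|^2+\sum_{l=1}^n2U(\zeta,u_{lK}).
\end{equation}
Each square has the form $(|a_m^Hf|-b_m)^2$. This defines $A$ and $b$, with the rows in the order displayed. The initial point has $\zeta=1$, $w=0$, and $\tilde u_j=(1-j/K)_+\,p/\sqrt K$. Its chain term equals $p^4$, and $\cL(f_0)$ does not depend on $R$. As before, $F=\cL/2$.

Every nonzero product $b_m\|a_m\|$ is at least $1/2$. The entries in column $\omega$ below the first row are $O(1/R)$. Without them, $A^HA$ is block diagonal with norm at most $4+\kappa+2\le7$. Thus $\|A\|^2\le8$ for large $R$.

Let $E_k$ be the span of the coordinates $\omega$ and $u_j,w_j$ with $j\le k$. Note that $f_0\in E_{K-1}$.

\begin{lemma}\label{chain}
If $f\in E_k$ with $k<nK$, then $\nabla\cL(f)$ and the row returned at $f$ lie in $E_{k+1}$.
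\end{lemma}
\begin{proof}
For every $\zeta$, the generalized gradient of $U$ in $z$ at $z=0$ is
\[
-\Big(\frac\kappa2p-2q+\frac\kappa2c''\Big)\zeta+\Big(\frac p{|c|}-2q\Big)\sgn\zeta=0 .
\]
Likewise, the two rows containing $w_j$ contribute opposite gradients in $w_j$ when $w_j=0$. The chain couples only neighbors. This proves the claim for the gradient.

If $\zeta=0$, the first row is returned. Suppose $\zeta\ne0$. For a row of $S$ outside $E_k$, the distance from $f$ to its kink is $|a||\zeta|/\sqrt{1+|a|^2/R^4}$. Here $|a|=1/2$ for auxiliary rows and $|a|>1$ for rows of $U$. The distance increases with $|a|$, so the returned row is in $E_k$ or is the first row containing $w_{k+1}$.
\end{proof}

\begin{lemma}\label{large}
For sufficiently large $R$, we have $\cL(f_0)-\min\cL\le18np^4$. Moreover, $\|\nabla\cL(f)\|\ge p^3/6000$ whenever $\cL(f)\le\cL(f_0)$ and $u_{(n-1)K}=u_{nK}=0$.
\end{lemma}
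\begin{proof}
\emph{Step 1: the limiting potential.}
Consider any $f$ with $\cL(f)\le\cL(f_0)$. A global phase changes neither the loss nor the gradient norm, so assume $\zeta\ge0$. By \eqref{hard}, $\zeta=1+O(R^{-2})$ and $u=O(1)$. Put $t_l=u_{lK}/\zeta$, so that $t_0=p$. For $t=x+\mathrm iy$ define
\[
V(t)=\frac\kappa2|t|^2+y^2-2qx-H(t),\qquad H(t)=\frac{|t-c|+|t-\bar c|}2 .
\]
Uniformly for bounded $t$,
\begin{equation}\label{limit}
U(\zeta,\zeta t)-U(1,0)=V(t)-V(0)+o(1),\qquad \nabla_zU(\zeta,\zeta t)=\nabla V(t)+o(1).
\end{equation}
Indeed, for $a=-q\pm\mathrm iR$ we have $\zeta|t-a|-|a|=\mp y+o(1)$ and $\sgn(t-a)=\mp\mathrm i+o(1)$. These two rows produce $y^2$ and its gradient. Expanding the other three rows gives the remaining terms. The identity $\sgn(\zeta t-a\zeta)=\sgn(t-a)$ makes the gradient estimate valid at and near the kinks as well.

We have $|\nabla H|\le1$ everywhere. In the strip $|y|\le1/2$ the gradient $\nabla H$ is $2$-Lipschitz, and $\partial_yH=0$ on the real axis. Consequently $|\partial_yH|\le2|y|$ everywhere, and
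\begin{equation}\label{imag}
y\,\partial_yV(t)\ge\kappa y^2\quad\text{for all }t,\qquad
|\partial_xV(t)-V'(x)|\le2|y|\quad\text{if }|y|\le\tfrac12 .
\end{equation}

\emph{Step 2: the real axis.}
Here $V'(0)=0$ and $V''(x)=(1+p^2)^{-3/2}-(1+(x-p)^2)^{-3/2}$. Let $v(\tau)=V'(p\tau)/p^3$. The mean value theorem gives
\[
v(0)=0,\qquad v'(\tau)=\vartheta(\tau)\,\tau(\tau-2),\qquad \vartheta(\tau)=\tfrac32(1+s)^{-5/2},
\]
with $s$ between $p^2$ and $p^2(\tau-1)^2$. Thus $0<\vartheta\le3/2$, and $\vartheta\ge1$ for $|\tau|\le4$. Integration yields
\begin{equation}\label{force}
v(\tau)\le-\tfrac23\min\{\tau^2,1\}\quad(\tau\le1),\qquad
v\ge-2\ \text{ on }[0,\infty),\qquad v>0\ \text{ on }[4,\infty).
\end{equation}
Together with \eqref{imag}, this gives $V(t)\ge V(x)\ge V(0)-8p^4$. The first two groups of terms in \eqref{hard} vanish at $f_0$. So \eqref{limit} implies $\cL(f_0)-\cL(f)\le p^4+16np^4+o(1)$, which proves the first claim.

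\emph{Step 3: eliminating the intermediate coordinates.}
For $1\le l<n$, let $h$ be the real direction in the $u$ coordinates with $\tilde h_j=(1-|j-lK|/K)_+/\sqrt K$. Then $h_{lK}=1$, $h$ vanishes at the other multiples of $K$, and $\|h\|^2\le2$. The chain term contributes to $h^H\nabla F(f)$ the amount
\[
\sum_j(\tilde h_j-\tilde h_{j-1})(\tilde u_j-\tilde u_{j-1})
=p^2\big(2u_{lK}-u_{(l-1)K}-u_{(l+1)K}\big).
\]
By \eqref{limit},
\begin{equation}\label{eff}
\big|p^2(2t_l-t_{l-1}-t_{l+1})+\nabla V(t_l)\big|\le\xi:=\sqrt2\,\|\nabla\cL(f)\|+o(1)\qquad(1\le l<n).
\end{equation}

\emph{Step 4: the chain cannot come to rest.}
Let $t_{n-1}=t_n=0$. It suffices to show that $\xi>p^3/4000$, so suppose otherwise. Both $t_0$ and $t_n$ are real. At an index that maximizes $|\operatorname{Im}t_l|$, the imaginary part of \eqref{eff} and \eqref{imag} give $\max_l|\operatorname{Im}t_l|\le\xi/\kappa$. Put $\tau_l=\operatorname{Re}t_l/p$, extended by zero for $l>n$. The real part of \eqref{eff} and \eqref{imag} then give
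\begin{equation}\label{rec}
|\tau_{l+1}-2\tau_l+\tau_{l-1}-v(\tau_l)|\le4\xi/p^3\le10^{-3}\qquad(l\ge1).
\end{equation}
Since $\tau_0=1$, there is a last index $m$ with $\tau_m\ge1$. At a negative minimum of $(\tau_l)_{l>m}$ the second difference is nonnegative, so $v(\tau_l)\ge-10^{-3}$ there. By \eqref{force}, it follows that $\tau_l\ge-0.04$ for all $l>m$.

On the other hand, put $\sigma_l=\tau_{l+1}-\tau_l$. Then $\sigma_m<0$, and $v(\tau_l)\le0$ for $l>m$. If $\tau_{m+1}\le1/2$, then $\sigma_m\le-1/2$. Otherwise $v(\tau_{m+1})\le-1/6$. In both cases \eqref{rec} gives $\sigma_{m+k}\le-1/6+k\cdot10^{-3}$ for $k\ge1$. Summing over $1\le k\le12$ yields $\tau_{m+13}\le1-2+0.078$, a contradiction.
\end{proof}

We also need a \emph{reduced instance}. Take $n=3$ and delete the terms of \eqref{hard} involving $U$ or $w$. Then $S$ contains only the first row, for which $b_1\|a_1\|=R^2$ is as large as we wish. Lemma~\ref{chain} still holds, and $\cL(f_0)=p^4$. With $V=0$ and $t_2=t_3=0$, inequality \eqref{eff} gives $p^2|2t_1-p|\le\xi$ and $p^2|t_1|\le\xi$. Hence $\xi\ge p^3/3$, and Lemma~\ref{large} holds for this instance too.

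\paragraph{Choice of parameters.}
Replace $(A,b,f_0)$ by $(sA,\lambda b,\lambda f_0/s)$, where $s^2=L/8$ and $\lambda^2=\Delta/(18np^4)$. Then $\|A\|^2\le L$ and the gap is at most $\Delta$. Gradients and the products $b_m\|a_m\|$ are multiplied by $s\lambda$. The gradient bound of Lemma~\ref{large} becomes
\begin{equation}\label{scaled}
\|\nabla\cL(f)\|^2\ge\frac{L\Delta}{144\cdot6000^2\,nK^2}.
\end{equation}
In the full instance we also have $b_m^2\|a_m\|^2\ge L\Delta K^4/(576n)$ for $m\in S$.

If $\gamma^2T/(L\Delta)\le T^5$, use the full instance with $K=\lceil20\Gamma\rceil$ and $n=\lceil T/K\rceil+2$. Then $K\le21\Gamma$ and $n\le4T/\Gamma$. Therefore $K^4/(576n)\ge\Gamma^5/T\ge\gamma^2/(L\Delta)$, and \eqref{params} holds. Otherwise $\Gamma=T$, and we use the reduced instance with $K=20T$ and $R$ large enough for \eqref{params}. In both cases
\[
T\le(n-2)K,\qquad nK\le84T,\qquad nK^2\le1764\,T\Gamma .
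\]
So the right side of \eqref{scaled} is at least $10^{-13}L\Delta/(T\Gamma)$.

\paragraph{Hiding the coordinates.}
We finish with the standard resisting oracle \cite{NY,LowerII}. Let $N_0$ be the number of variables above and let $N=N_0+T+1$. We present the algorithm with the matrix $AQ^H$ and the initial point $Qf_0$, where $Q:\C^{N_0}\to\C^N$ is an isometry. The loss is then $\cL(Q^Hf)$, its gradient is $Q\nabla\cL(Q^Hf)$, and the rows are $Qa_m$. The constants $L,\Delta,\gamma$ remain valid.

Fix $Q$ on $E_{K-1}$ in advance, and treat the output as query $T+1$. After query $k$ is announced, choose the columns for $u_{K-1+k}$ and $w_{K-1+k}$ to be orthonormal and orthogonal to all earlier columns and all queries so far. At the end, complete $Q$ in the same way. The dimension $N$ leaves room for these choices.

Query $k$ is then mapped by $Q^H$ into $E_{K-2+k}$. By Lemma~\ref{chain}, its answer depends only on columns already chosen, so the construction is consistent. Finally, $Q^H\hat f\in E_{K-1+T}$ and $K-1+T<(n-1)K$. Thus $Q^H\hat f$ has $u_{(n-1)K}=u_{nK}=0$, and \eqref{scaled} applies unless $\hat f$ has larger loss than the initial point.\hfill$\square$

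\subsection{Proof of Proposition~\ref{cycle}}
The example circles a regular polygon, as do the heavy-ball counterexamples of \cite{GTD}. Write $e(\theta)=(\cos\theta,\sin\theta)$ and $v_j=e(j\pi/6)$. Let $\Sigma_j$ be the open sector of half-angle $\pi/12$ around $v_j$.

On the first two coordinates take the six rows $a_m=e(\pi/12+m\pi/6)/\sqrt3$, $1\le m\le6$, with equal amplitudes $b_m$. They satisfy $\sum_ma_ma_m^T=I$. The map $P(y)=\sum_mb_ma_m\sgn(a_m^Ty)$ is constant on $\Sigma_j$, and by symmetry it is a positive multiple of $v_j$ there. Choose the common amplitude so that $P=v_j$ on $\Sigma_j$.

Add the row $(0,0,(1-\eta)^{-1/2})$ with amplitude zero, where $0\le\eta<1$. Start at $f_0=3v_0-v_1\in\Sigma_0$ with third coordinate zero. That coordinate stays zero, and on the plane
\[
\nabla\cL(y)=y-P(y),\qquad f_{\tau+1}=P(y_\tau)+\eta\big(y_\tau-P(y_\tau)\big).
\]

First let $\eta=0$. Then $f_1=v_0$, $y_1=v_1/2$ and $f_2=v_1$. For $\tau\ge2$ put $\beta=(\tau+1)/(\tau+3)\in[3/5,1]$. Inductively $f_\tau=v_{\tau-1}$, because
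\[
y_\tau=(1+\beta)v_{\tau-1}-\beta v_{\tau-2}=\beta v_\tau+\big(1-(\sqrt3-1)\beta\big)v_{\tau-1}
\]
lies in $\Sigma_\tau$ whenever $1/\sqrt3<\beta\le1$. Since $3/5>1/\sqrt3$, the points $y_\tau$ stay a uniform distance from the sector boundaries. They also satisfy $1/8\le\|y_\tau-v_\tau\|\le2$ for all $\tau\ge0$.

Now take a sufficiently small $\eta>0$. By induction, $y_\tau$ lies within $9\eta$ of its value for $\eta=0$, so $y_\tau\in\Sigma_\tau$ and $\|f_{\tau+1}-v_\tau\|\le3\eta$. In particular $f_{\tau+1}\in\Sigma_\tau$. Hence, for all $\tau\ge0$,
\[
\|\nabla\cL(y_\tau)\|=\|y_\tau-v_\tau\|\ge\tfrac1{10},\qquad
\|\nabla\cL(f_{\tau+1})\|=\eta\|y_\tau-v_\tau\|\ge\tfrac\eta{10}.
\]
Since $f_0=y_0$, this proves the proposition.\hfill$\square$

\end{document}
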